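# PES: A Path based Evolution Strategy with Provably Accelerated Convergence for Large-Scale Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-scale evolution strategies (ESs) sample from a covariance matrix that is the identity plus a few rank-one terms built from evolution paths. Such a matrix cannot improve the conditioning of a general problem. This work proves that it can nevertheless deliver Nesterov's accelerated rate. We study a (1+1)-ES with the 1/5-th success rule whose direction vectors are normalized evolution paths. It makes one comparison per generation and has no momentum step, line search or gradient estimate. With $O(\log n)$ direction vectors and no problem-dependent parameter, it reaches relative accuracy $\delta$ on strongly convex functions of condition number $\kappa\le n^2$ in $O(n\sqrt\kappa\log(1/\delta))$ expected evaluations. The isotropic ES needs order $n\kappa$ for each halving of the error. The same algorithm adapts to the smoothness and growth of every $C^2$ convex function with bounded level sets. A variant with two direction vectors takes $O(n)$ time per solution, and the leading term of its cost depends on the trace of the Hessian rather than its norm. In an explicit range of accuracies, this variant is optimal among all comparison-based algorithms, up to an absolute constant.

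## I. Introduction

Evolution strategies (ESs) minimize a black-box function of $n$ variables by comparing Gaussian perturbations of a current solution. With isotropic perturbations they are slow on ill-conditioned problems. The (1+1)-ES with the 1/5-th success rule halves the error of a smooth strongly convex function with condition number $\kappa$ in $O(n\kappa)$ evaluations [1], and this order is attained on quadratics [2]. The covariance matrix adaptation ES (CMA-ES) [3] counters ill-conditioning by learning a full covariance matrix, at a cost of order $n^2$ per solution.

Large-scale variants replace the full matrix by a multiple of $I+\sum_{j=1}^m q_jq_j^\top$, where the direction vectors $q_j$ are evolution paths and $m\ll n$ [4]–[7]. The mixture model based ES (MMES) of He, Zheng and Zhou [7] samples from an approximation of this model in $O(n)$ time. Its authors name two open directions: new mechanisms for adapting the direction vectors, and a convergence theorem. Both depend on understanding why so few vectors help. There are two candidate explanations.

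- The first is *preconditioning*: the vectors capture the most important variable correlations. This accounts for problems with a few flat directions. It cannot account for a Hessian with many flat and many steep directions, whose condition number no low-rank term can reduce (Section IV-B).
- The second is *acceleration*: an evolution path resembles the momentum of Nesterov's method. Stich [8] tested this analogy and found that a path-based ES does not accelerate consistently. A mutation along a path has zero mean, so the analogy is far from exact. To our knowledge, no accelerated rate has been proved for an ES.

Acceleration from comparisons has been obtained outside the ES family. The known methods use coordinate line searches [9], gradient direction estimates with plane searches [10], or Nesterov's two-sequence coupling with an auxiliary probe [11]. The first question is therefore about the ES mechanism itself.

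***Q1: Can low-rank Gaussian mutation and plain selection produce the accelerated rate?***

They can. Stretching the mutation distribution along a vector makes the selected isotropic steps nearly orthogonal to that vector in the mean. With two suitable paths, these are the orthogonality relations that Nemirovski's conjugate gradient method [12] obtains by exact minimization over a plane. We call the resulting algorithm the path based evolution strategy (PES).

Accelerated methods are usually tuned with constants of the objective, which an ES does not have. This leads to:

***Q2: Can the rate be reached without knowing anything about the function?***

With paths at $O(\log n)$ time scales, all parameters of PES depend on $n$ alone. At each error level, its cost is governed by the condition number at that level. The convex and strongly convex accelerated rates follow for a single algorithm, without extra logarithmic factors. The remaining question concerns the trade-off between performance and efficiency that motivated MMES.

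***Q3: How many evaluations are lost by allowing only $O(n)$ time per solution?***

In the range of Theorem 4 below, only a constant factor is lost in the worst case. The main results are as follows. Here $L$ and $T$ bound the norm and the trace of the Hessian, $D$ is the diameter of the initial level set, and a logarithmic cost for the initial mutation strength is omitted.

- Without tuning, PES reaches error $\varepsilon$ in $O(n\sqrt{LD^2/\varepsilon}+LD^2/\varepsilon)$ expected evaluations. On $\mu$-strongly convex functions it needs $O(n\sqrt\kappa+\kappa)$ per halving, where $\kappa=L/\mu$.
- With two direction vectors and $O(n)$ time and memory, the bounds improve to $O(n+\sqrt{nTD^2/\varepsilon}+LD^2/\varepsilon)$ and $O(\sqrt{nT/\mu}+\kappa)$. The latter requires the desired number of halvings as input.
- For $L^2D^2/(nT)\le\varepsilon\le TD^2/(2304n)$, the minimax comparison complexity is $\Theta(\sqrt{nTD^2/\varepsilon})$, and the two-vector ES attains it.

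Section II analyzes one generation. Section III describes PES and states its complexity. Section IV compares the results with lower bounds and earlier work, and Section V concludes. All proofs are in the appendices.

## II. Selection under Low-Rank Sampling

### A. Problem Setting

Throughout, $f:\mathbb R^n\to\mathbb R$ is convex and twice continuously differentiable, with bounded level sets. Fix a minimizer $x^*$ and put $\Delta(y)=f(y)-f(x^*)$. Since only comparisons are used, the results carry over to strictly increasing transformations of $f$. For $\eta>0$ define

$$L(\eta)=\max_{\Delta(y)\le9\eta}\|\nabla^2f(y)\|,\qquad T(\eta)=\max_{\Delta(y)\le9\eta}\operatorname{tr}\nabla^2f(y),\qquad D(\eta)=\operatorname{diam}\{y:\Delta(y)\le\eta\}.$$

These functions are nondecreasing. They satisfy

$$L(\eta)\le T(\eta)\le nL(\eta),\qquad L(\eta)D(\eta)^2\ge2\eta,\tag{1}$$

where the last inequality is Taylor's formula at $x^*$. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$, and $\ln_+=\max\{\ln,0\}$.

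In the rest of this section, fix a parent $x$ with $0<\Delta:=\Delta(x)\le\eta$, and let $L,T,D$ be the values at $\eta$. Fix a mutation strength $\sigma>0$ and vectors $q_1,\dots,q_m$, where

$$m\le2n,\qquad \sum_j|q_j|^2\le\Gamma\le4n-1.$$

The offspring is $x+\sigma z$, with

$$z=u+\sum_{j=1}^m\xi_jq_j=A\zeta,\qquad A=[I,q_1,\dots,q_m],\qquad \zeta=(u,\xi)\sim\mathcal N(0,I_{n+m}).$$

Up to scaling, this is the form of the target distribution $\mathcal P_a$ of MMES. Let $F(\zeta)=f(x+\sigma A\zeta)-f(x)$, and let $K=\{F<0\}$ be the success set. The success probability, the expected progress and the *selection vector* are

$$P=\Pr(\zeta\in K),\qquad \varphi=E[-F\,1_K],\qquad s=E[u\,1_K].$$

Note that $s$ involves only the isotropic part of the mutation. Finally, put

$$G=|A^\top\nabla f(x)|,\qquad e=\frac{A^\top\nabla f(x)}{G},\qquad \tau=T+\Gamma L,\qquad Z=\frac{G}{\sigma\tau}.$$

Since $\|A\|^2\le1+\Gamma$, we have

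$$L\|A\|^2\le\tau\le5nL,\qquad \operatorname{tr}(A^\top\nabla^2f(y)A)\le\tau\quad\text{if }\Delta(y)\le9\Delta.\tag{2}$$

Convexity gives

$$F(\zeta)\ge\sigma G\langle e,\zeta\rangle,\qquad\text{and hence}\qquad P\le\tfrac12,\quad\varphi\le\sigma G.\tag{3}$$

Set $Z_0=10^4$. We call a generation *regular* if $P\ge0.1$ and $Z\le3Z_0$. This says that $\sigma$ is neither too large nor too small.

### B. Orthogonality Property

**Lemma 1.** *We have $|s|\le1$, and $|\langle s,q_j\rangle|\le1$ for every $j$.*

If $q_j$ has length $M$, the component of $s$ along it is thus at most $1/M$. This holds for every $\sigma$, and the parent need not be optimal along $q_j$. A long direction vector can therefore take the place of a line search.

### C. Alignment Property

**Lemma 2.** *If $P\ge0.1$, then $\sigma\lesssim D\varphi/\Delta$. In particular, $\sigma\lesssim D$.*

**Lemma 3.** *There is an absolute constant $c>0$ such that*

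$$\langle s,x^*-x\rangle\ge\frac{c\,\Delta}{\sqrt{\tau\varphi}}\,1[\text{regular}]-2\sigma\sqrt n.$$

The less progress a regular generation makes, the more strongly its selection vector points to the optimum. The only error term is proportional to $\sigma$, and Lemma 2 charges it to the progress.

### D. Stability of the Success Rule

The 1/5-th success rule sets $\sigma'=\sigma\exp(1_K-1/5)$. Let $x'$ be the next parent, and put $G'=\max\{G,|A^\top\nabla f(x')|\}$. In the spirit of the drift analysis in [13], define

$$V(\sigma,G)=\ln\sigma+2\ln_+\frac{G}{Z_0\sigma\tau}=\ln\frac{G}{Z_0\tau}+\left|\ln\frac{G}{Z_0\sigma\tau}\right|.\tag{4}$$

**Lemma 4.** *We have $E[V(\sigma',G')]-V(\sigma,G)\le-0.09+1[\text{regular}]$.*

The potential $V$ is bounded below until the target accuracy is reached. Hence a constant fraction of the generations must be regular.

## III. The Proposed Algorithm: PES

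### A. Direction Vector Adaptation

For a window length $W$, PES maintains two evolution paths and clears them every $W$ generations. The path $p_W$ sums the isotropic parts $u$ of the successful mutations. The path $d_W$ sums the successful steps $\sigma z$. They correspond to the two paths of CMA-ES. Each path is rescaled to length $\sqrt{W/n}$ and used as a direction vector. The use of geometrically spaced time scales follows LM-MA [6].

The mechanism is as follows. By Lemma 1, $s$ is nearly orthogonal to $p_W$, so $p_W$ grows only like a random walk, to length about $\sqrt{nW}$. Also, $s$ is nearly orthogonal to $d_W$, so Lemma 3 remains valid with $x$ replaced by the first parent of the window. If progress were slow, $p_W$ would then grow linearly in one fixed direction. The two statements are compatible only if progress is fast.

This outline goes back to Nemirovski [12]. Richtárik and Mahran [10] give a version for normalized gradients, and the last step of Appendix E parallels theirs. What is new here is that mutation and selection supply the required relations at the mutation strengths chosen by the success rule.

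### B. Detailed Implementation

**Algorithm 1: PES**

**Input:** $x_0$: initial solution; $\sigma_0$: mutation strength; $\mathcal W$: set of window lengths.

For $t=0,1,2,\dots$:

1. For each $W\in\mathcal W$ that divides $t$, set $p_W=d_W=q_W=q'_W=0$.
2. If $B$ divides $t$, set for each $W\in\mathcal W$ (with $0/0=0$)
$$q_W=\sqrt{W/n}\;\frac{p_W}{|p_W|},\qquad q'_W=\sqrt{W/n}\;\frac{d_W}{|d_W|}.$$
3. Draw $u\sim\mathcal N(0,I_n)$ and $\xi_W,\xi'_W\sim\mathcal N(0,1)$ independently, and put $z=u+\sum_W(\xi_Wq_W+\xi'_Wq'_W)$.
4. If $f(x_t+\sigma_tz)<f(x_t)$, set $x_{t+1}=x_t+\sigma_tz$ and $\sigma_{t+1}=\sigma_t\exp(4/5)$. Add $u$ to every $p_W$ and $\sigma_tz$ to every $d_W$.
5. Otherwise, set $x_{t+1}=x_t$ and $\sigma_{t+1}=\sigma_t\exp(-1/5)$.

### C. Parameters

- $B=\lceil25\ln(4n)\rceil$ is the number of generations between updates of the direction vectors. It gives the success rule time to follow them.
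- $\mathcal W$ is a nonempty subset of $\mathcal W_{\rm all}=\{n2^j:0\le j\le\lfloor\log_2n\rfloor\}$. The default is $\mathcal W_{\rm all}$. The largest admissible length $W_{\max}$ lies in $(n^2/2,n^2]$.
- We put $m=2|\mathcal W|$ and $\Gamma=2\sum_{W\in\mathcal W}W/n$. These satisfy the assumptions of Section II.

The two-vector variant, **PES-2**, takes an integer $r\ge1$ and uses a standard doubling schedule. Stage $j=0,1,\dots$ runs Algorithm 1 for $c_0rn2^j$ generations. It starts from the current parent with mutation strength $\sigma_0$, and uses the single window length $\min\{n2^j,W_{\max}\}$. The absolute constant $c_0$ is fixed in Appendix G.

### D. Complexity

A generation uses one evaluation, one comparison, and $O(mn)$ time and memory. This is $O(n\log n)$ for the default PES and $O(n)$ for PES-2. Both are rotationally invariant.

Let $\Delta_t=\Delta(x_t)$. For $0<\varepsilon<\Delta_0$, let $N_\varepsilon$ be the number of generations until the error is at most $\varepsilon$. The initial mutation strength enters only through

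$$\ell_0=\left|\ln\frac{\sigma_0L(\Delta_0)}{|\nabla f(x_0)|}\right|.$$

**Theorem 1.** *Take any levels $\Delta_0=\varepsilon_0>\varepsilon_1>\dots>\varepsilon_k=\varepsilon$, and let $L_i,T_i,D_i$ be the values of $L(\cdot),T(\cdot),D(\cdot)$ at $\varepsilon_{i-1}$. Algorithm 1 satisfies*

$$E[N_\varepsilon]\lesssim\ell_0+\sum_{i=1}^k\min_{W\in\mathcal W}\left\{W+\frac{n(T_i+\Gamma L_i)D_i^2}{\varepsilon_iW}\right\}.$$

The levels belong to the analysis and are unknown to the algorithm. In the next two theorems, $L,T,D$ denote the values at $\Delta_0$.

**Theorem 2.** *Let $\kappa(\eta)=L(\eta)D(\eta)^2/\eta$ and $k=\lceil\log_2(\Delta_0/\varepsilon)\rceil$. The default PES satisfies*

$$E[N_\varepsilon]\lesssim\ell_0+\sum_{i=0}^{k-1}\Big(n\sqrt{\kappa(2^{-i}\Delta_0)}+\kappa(2^{-i}\Delta_0)\Big).\tag{5}$$

*In particular,*

$$E[N_\varepsilon]\lesssim\ell_0+n\sqrt{LD^2/\varepsilon}+LD^2/\varepsilon.$$

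*If $f$ is $\mu$-strongly convex and $\kappa=L/\mu$, then*

$$E[N_\varepsilon]\lesssim\ell_0+k\,(n\sqrt\kappa+\kappa).$$

Theorem 2 answers ***Q1*** and ***Q2***. The accelerated term dominates as long as the condition number is at most $n^2$. Bound (5) also covers intermediate growth conditions and functions that are not globally smooth. For example, $\kappa(\eta)$ is constant for $\sum_ix_i^4$, so PES converges linearly there although the Hessian vanishes at the optimum.

**Theorem 3.** *PES-2 with $r=1$ satisfies, for every $\varepsilon\in(0,\Delta_0)$,*

$$E[N_\varepsilon]\lesssim\ell_0+n+\sqrt{nTD^2/\varepsilon}+LD^2/\varepsilon.$$

*If $f$ is $\mu$-strongly convex, then PES-2 with any $r\ge1$ satisfies, for $\varepsilon=2^{-r}\Delta_0$,*

$$E[N_\varepsilon]\lesssim\ell_0+r\Big(\sqrt{nT/\mu}+\kappa\Big).$$

## IV. Comparative Studies

### A. Optimality

For $L\le T\le nL$, let $\mathcal F(L,T,D)$ be the class of convex $C^2$ functions such that $\|\nabla^2f\|\le L$ and $\operatorname{tr}\nabla^2f\le T$ everywhere, and $\{f\le f(0)\}$ has diameter at most $D$.

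**Theorem 4.** *Suppose that*

$$\frac{L^2D^2}{nT}\le\varepsilon\le\frac{TD^2}{2304\,n}.$$

*The least number of comparisons with which a randomized algorithm reaches error $\varepsilon$ with probability at least $2/3$ on every $f\in\mathcal F(L,T,D)$ is $\Theta(\sqrt{nTD^2/\varepsilon})$. PES-2 with $r=1$, $x_0=0$ and $\sigma_0=D$ attains this order.*

The lower half is a short reduction from a theorem of Dorn et al. [14]. It holds even for algorithms with exact function values and unlimited computation. In this range, therefore, neither more direction vectors nor a full covariance matrix can improve the worst-case order. This answers ***Q3***.

### B. Comparison with Preconditioning

Let a Hessian $H$ have eigenvalues $\mu$ and $L$, each with multiplicity $n/2$. Let $C=I+\sum_{j\le m}q_jq_j^\top$ with $m\le n/4$. Each eigenspace of $H$ contains a subspace of dimension at least $n/4$ that is orthogonal to all $q_j$. Hence $\mu$ and $L$ remain eigenvalues of $C^{1/2}HC^{1/2}$, each with multiplicity at least $n/4$.

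So no covariance matrix used by PES reduces the condition number of this problem. Yet for $\kappa\le n^2$ PES needs $O(n\sqrt\kappa)$ evaluations per halving, while the isotropic (1+1)-ES needs order $n\kappa$ [2]. The gain comes from the way the direction vectors follow the search.

### C. Comparison with Other Accelerated Methods

The method of [10] uses $O(\sqrt\Lambda\,[n\log(2n\Lambda)+\log^2(2\Lambda)])$ comparisons, where $\Lambda=LR^2/\varepsilon$ and $R\ge|x_0-x^*|$. It is given $L$, $R$ and $\varepsilon$. Theorem 2 needs none of these and has no logarithmic factors. On the other hand, [10] is deterministic, is stated with the initial distance rather than the level-set diameter, and remains accelerated for $\Lambda>n^2$.

FOCUS [11] obtains an accelerated rate on smooth convex functions with four comparisons per iteration and no line search. Its auxiliary probe has a rank-one geometry, which is the closest precedent we know for our use of Lemma 1. Its acceleration comes from an explicit Nesterov coupling, which PES does not have. We do not claim acceleration from comparisons as such. The claims are that a self-adjusting ES achieves it, together with the level-wise adaptivity of Theorem 2 and the trace dependence of Theorem 3.

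Trace-type bounds are known for the isotropic ES, which has cost $O(T/\mu)$ per halving on quadratics [15], and for methods that use function values [16]. The accelerated coordinate method of [9] depends on the coordinate smoothness constants. These sum to $T$ on a quadratic, but each of them can be of order $T$ in general, as for log-sum-exp. The gain in Theorem 3 can be polynomial. If $\kappa=n^{4/3}$ and $T/\mu=n^{5/3}$, both $T/\mu$ and $n\sqrt\kappa$ equal $n^{5/3}$, while PES-2 needs $O(n^{4/3})$ evaluations per halving.

### D. Relation to the Measurements for MMES

The quantity $\sqrt{nT/\mu}$ can be seen in the experiments of [7]. Table I divides the evaluation counts reported there by it. The counts vary by a factor of about 70, and the ratios by a factor of about 1.5.

**Table I.** Median evaluations of MMES in [7], divided by $\sqrt{nT/\mu}$.

| $n$ | 1000 | 2500 | 5000 | 7500 | 10000 |
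|---|---|---|---|---|---|
| Ellipsoid | 46 | 45 | 44 | 44 | 43 |
| Discus | 51 | 58 | 59 | 60 | 65 |

This agreement is evidence only, since our theorems concern PES and not MMES. On the Ellipsoid, $\sqrt{nT/\mu}$ is the leading term of Theorem 3 for $n\ge4000$. On the Discus the term $\kappa$ dominates, so our bound does not reach the observed order there.

## V. Conclusion

An elitist ES that mutates along two kinds of evolution paths is an accelerated method. It needs no knowledge of the objective, and with linear time per solution it attains the optimal comparison complexity in the range of Theorem 4. The constants in the proofs are large, and no claim is made about practical performance.

Two problems remain open. The first is to remove the additive term $LD^2/\varepsilon$, which comes from bounding the curvature along each path by $L$. The second is to treat non-elitist recombination and exponentially smoothed paths, and thereby MMES itself.

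## Appendix A: Proof of Lemma 1

For a unit vector $v$ we have $|\langle s,v\rangle|\le E|\langle u,v\rangle|\le1$. Hence $|s|\le1$.

The centered variable $\langle q_j,u\rangle-\xi_j$ is jointly Gaussian with $z$, and its covariance with $z$ is $q_j-q_j=0$. It is therefore independent of $z$, and success depends on $z$ alone. Thus $\langle s,q_j\rangle=E[\xi_j1_K]$, which has absolute value at most 1. ∎

## Appendix B: Proof of Lemma 2

Put $\bar n=n+m\le3n$ and $w=((x^*-x)/\sigma,0)\in\mathbb R^{\bar n}$, so that $|w|\le D/\sigma$. For $\delta\in(0,1)$ let $H_\delta(\zeta)=(1-\delta)\zeta+\delta w$. Then

$$x+\sigma AH_\delta(\zeta)=(1-\delta)(x+\sigma A\zeta)+\delta x^*.$$

By convexity,

$$H_\delta(K)\subseteq\{F<-\delta\Delta\}.\tag{6}$$

Success implies $|z|\le D/\sigma$. The unit ball of $\mathbb R^n$ has volume at most $(2\pi\exp(1)/n)^{n/2}$. So any ball of radius $\rho$ has standard Gaussian measure at most $(1.7\rho/\sqrt n)^n$. Conditioning on $\xi$ and using $P\ge0.1$, we get $\sigma\le17D/\sqrt n$.

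Take $\delta=c\sigma/D\le17c/\sqrt n$, with an absolute $c$ small enough that $\delta\le1/2$. The Kullback–Leibler divergence of the law of $H_\delta(\zeta)$ from that of $\zeta$ is

$$\frac{\delta^2|w|^2}{2}+\frac{\bar n}{2}\big[(1-\delta)^2-1-2\ln(1-\delta)\big]\le\frac{c^2}{2}+\frac{3\bar n\delta^2}{2}\lesssim c^2.$$

By Pinsker's inequality, we can choose $c$ so that the total variation distance is at most $0.05$. Then (6) gives $\Pr(F<-\delta\Delta)\ge0.05$. Hence $\varphi\ge0.05\,c\,\sigma\Delta/D$. The second claim follows from $\varphi\le\Delta$. ∎

## Appendix C: Proof of Lemma 3

*Step 1: Reduction to the density of $F$ at zero.* Let

$$h=\liminf_{\epsilon\downarrow0}\ \epsilon^{-1}\Pr(-\epsilon\le F<0)\ \ge0,$$

and let $\gamma$ be the standard Gaussian density on $\mathbb R^{\bar n}$. With the notation of Appendix B,

$$\Pr(\zeta\in H_\delta(K))=(1-\delta)^{\bar n}\int_K\gamma(H_\delta(\zeta))\,d\zeta.$$

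By dominated convergence, the derivative at $\delta=0$ is $E[1_K(|\zeta|^2-\bar n-\langle w,\zeta\rangle)]$. By (6), which holds for every $P$,

$$\Pr(\zeta\in H_\delta(K))\le P-\Pr(-\delta\Delta\le F<0).$$

So the derivative is at most $-\Delta h$.

We have $E[1_K\langle w,\zeta\rangle]=\langle s,x^*-x\rangle/\sigma$. The Cauchy–Schwarz inequality gives $|E[1_K(|\zeta|^2-\bar n)]|\le\sqrt{2\bar nP}\le2\sqrt n$. Therefore

$$\langle s,x^*-x\rangle\ge\sigma\Delta h-2\sigma\sqrt n.$$

It remains to show that $h\gtrsim1/(\sigma\sqrt{\tau\varphi})$ in a regular generation.

*Step 2: Good lines.* Write $\zeta=\zeta_\perp+ye$, where $y\sim\mathcal N(0,1)$ is independent of $\zeta_\perp$. For fixed $\zeta_\perp$, put $\psi(y)=F(\zeta_\perp+ye)$. By (3) and convexity, $\{\psi<0\}$ is an open interval contained in $(-\infty,0)$.

Call $\zeta_\perp$ *good* if the conditional success probability is at least $0.05$ and the conditional expected progress is at most $20\varphi$. The conditional success probability never exceeds $1/2$ and has mean at least $0.1$. So the first condition holds with probability at least $1/9$. By Markov's inequality, the second fails with probability at most $0.05$. Thus $\zeta_\perp$ is good with probability at least $0.06$.

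*Step 3: The slope at the boundary.* Fix a good $\zeta_\perp$, and let $b$ be the right endpoint of $\{\psi<0\}$. This interval has Gaussian measure at least $0.05$, so $b>-1.65$ and its length exceeds $1/8$. Hence $J=[b-1/8,b]$ lies in $[-2,0]$, where the Gaussian density is at least $0.05$.

The function $-\psi$ is concave and nonnegative on $J$, so $\int_J(-\psi)\ge\frac1{16}\max_J(-\psi)$. The bound on the conditional progress now gives $\max_J(-\psi)\lesssim\varphi$.

Let $a=\psi'(b)>0$. By (2), $\psi''\le\sigma^2\tau$ on $J$. Since $\psi(b)=0$,

$$-av\le\psi(b-v)\le-av+\tfrac12\sigma^2\tau v^2\qquad(0\le v\le\tfrac18).\tag{7}$$

Taking $v=\min\{1/8,\ a/(\sigma^2\tau)\}$ yields

$$\min\left\{\frac a{16},\ \frac{a^2}{2\sigma^2\tau}\right\}\lesssim\varphi,\qquad\text{so}\qquad a\lesssim\varphi+\sigma\sqrt{\tau\varphi}.$$

By (3) and regularity, $\varphi\le\sigma G=Z\sigma^2\tau\lesssim\sigma^2\tau$. Hence $a\le\bar a$, where $\bar a$ is an absolute constant times $\sigma\sqrt{\tau\varphi}$.

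For $\epsilon\le\bar a/8$, the left inequality of (7) shows that $-\epsilon\le\psi<0$ on $[b-\epsilon/\bar a,b)$. Integrating over good $\zeta_\perp$ gives $h\ge0.06\cdot0.05/\bar a$. ∎

## Appendix D: Proof of Lemma 4

*Step 1: Two gradient bounds.* Let $\Delta(y)\le\Delta$. Along the segment from $y$ to $y-\nabla f(y)/L$, Taylor's bound keeps $f$ at most $f(y)$ as long as the segment stays in $\{\Delta(\cdot)\le9\Delta\}$. So the segment never leaves this set, and the bound at its endpoint gives

$$|\nabla f(y)|^2\le2L\Delta.\tag{8}$$

Let $x'$ be a successful offspring, and put $v=\nabla f(x')-\nabla f(x)$. By (8), $|v|\le2\sqrt{2L\Delta}$. Taylor's bound and the same continuity argument give

$$\Delta(x'-\lambda v/L)\le(1+2\lambda)^2\Delta\le9\Delta\qquad(0\le\lambda\le1).$$

For $y=x'-v/L$ we therefore have

$$f(x)+\langle\nabla f(x),y-x\rangle\le f(y)\le f(x')+\langle\nabla f(x'),y-x'\rangle+\frac{|v|^2}{2L}.$$

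Rearranging and using $f(x')<f(x)$ gives $|v|^2\le-2L\sigma G\langle e,\zeta\rangle$.

Put $Y=(G'-G)/(\sigma\tau)\ge0$, which is zero on failure. Since $G'-G\le\|A\||v|$, (2) gives

$$E[Y^2]\le2Z\,E\max\{-\langle e,\zeta\rangle,0\}\le Z,\qquad\text{so}\qquad E[Y]\le\sqrt Z.\tag{9}$$

*Step 2: If $Z\ge100$, then $P\ge0.4$.* By (2) and (8), $G^2\le2\tau\Delta$. Hence $\sigma G=G^2/(Z\tau)\le\Delta/50$.

Let $\tilde F(\zeta)=F(\zeta)-\sigma G\langle e,\zeta\rangle\ge0$. Realize $\zeta$ as $\omega_1$ for a standard Brownian motion $\omega$. Stop it when $\tilde F(\omega)$ reaches $\sigma G/10$, when $\langle e,\omega\rangle$ reaches 3, or at time 1, whichever comes first. Until then $F\le3.1\sigma G<\Delta$, so by (2) the Laplacian of $\tilde F$ is at most $\sigma^2\tau$.

By Itô's formula, the stopped value of $\tilde F$ has mean at most $\sigma^2\tau/2$. The first stopping condition thus occurs with probability at most $5/Z\le0.05$. By the reflection principle, the second occurs with probability less than $0.003$. If neither occurs and $\langle e,\zeta\rangle\le-0.1$, then $F(\zeta)<0$. Hence $P\ge0.46-0.053>0.4$.

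*Step 3: The drift.* Put $Z'=G'/(\sigma'\tau)=(Z+Y)\exp(1/5-1_K)$. The change of $V$ is

$$1_K-\tfrac15+2\big[\ln_+(Z'/Z_0)-\ln_+(Z/Z_0)\big].$$

We use (9) in each of three cases.

- If $Z>3Z_0$, then $P\ge0.4$ and $Z'>Z_0$. The expected change is at most $0.2-P+2/\sqrt Z\le-0.09$.
- If $P<0.1$, then $Z<100$. Thus $\ln_+(Z/Z_0)=0$ and $\ln_+(Z'/Z_0)\le Y/Z_0$. The expected change is at most $-0.1+20/Z_0\le-0.09$.
- Otherwise the generation is regular. The bracket is at most $1/5+Y/Z_0$, so the expected change is at most $0.3+0.4+2\sqrt{3/Z_0}\le0.91$. ∎

## Appendix E: Counting the Regular Generations

Use the levels of Theorem 1 and fix a finite horizon $t_{\max}\ge1$. *Phase $i$* is the set of $t<t_{\max}$ with $\varepsilon_i<\Delta_t\le\varepsilon_{i-1}$. It is an interval, since $\Delta_t$ is nonincreasing. In phase $i$ we apply Section II with $\eta=\varepsilon_{i-1}$, conditionally on the past. The subscript $t$ marks the quantities of generation $t$, and $E_t$ is the conditional expectation. Put

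$$\tau_i=T_i+\Gamma L_i,\qquad\Lambda_i=\frac{L_iD_i^2}{\varepsilon_i},\qquad X_i(W)=\frac{n\tau_iD_i^2}{\varepsilon_iW}.$$

From (1) and $\Gamma\ge2W/n$ we get

$$2<2\varepsilon_{i-1}/\varepsilon_i\le\Lambda_i\le X_i(W)\qquad(W\in\mathcal W).\tag{10}$$

**Lemma 5.** *Let $S_i$ be the expected length of phase $i$, and let $R_i$ be the expected number of regular generations in it. For every $W\in\mathcal W$,*

$$R_i\le S_i/40+O\big(W+X_i(W)\big).$$

*Proof.* Write $D,\tau,\Lambda,X$ for $D_i,\tau_i,\Lambda_i,X_i(W)$, and put $M=\sqrt{W/n}$. Let $\mathcal I$ consist of the generations of the phase from the first one with $P_t\ge0.1$ onward. It contains all regular generations of the phase. Whether $t\in\mathcal I$ is determined before generation $t$ is sampled.

*Step 1: Total progress.* For $t\in\mathcal I$ we have $\Delta_t+\varepsilon_i\le2\Delta_t$. Hence

$$\frac1{\Delta_{t+1}+\varepsilon_i}-\frac1{\Delta_t+\varepsilon_i}\ge\frac{\Delta_t-\Delta_{t+1}}{4\Delta_t^2},\qquad\ln\frac{\Delta_t+\varepsilon_i}{\Delta_{t+1}+\varepsilon_i}\ge\frac{\Delta_t-\Delta_{t+1}}{2\Delta_t}.$$

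Sum over $\mathcal I$, take expectations and use (10). This gives

$$E\sum_{t\in\mathcal I}\frac{\varphi_t}{\Delta_t^2}\le\frac4{\varepsilon_i},\qquad E\sum_{t\in\mathcal I}\frac{\varphi_t}{\Delta_t}\le2\ln\Lambda.\tag{11}$$

*Step 2: Total mutation strength.* The ratio $E_t[\sigma_{t+1}]/\sigma_t$ equals $P_t\exp(0.8)+(1-P_t)\exp(-0.2)$. It is at most $0.96$ if $P_t<0.1$, and at most $1.53$ always. By Lemma 2,

$$E_t[\sigma_{t+1}]-\sigma_t\le-0.04\,\sigma_t+O(D\varphi_t/\Delta_t).$$

Lemma 2 also shows that $\sigma_t\lesssim D$ at the first generation of $\mathcal I$. Summing over $\mathcal I$ and using (11), we obtain

$$E\sum_{t\in\mathcal I}\sigma_t\lesssim D\ln\Lambda.\tag{12}$$

*Step 3: The length of the path.* Let $a$ be a multiple of $W$, and condition on a past for which $a\in\mathcal I$. Let $b$ be the first time after $a$ that lies outside $\mathcal I$, or $a+W$ if that is earlier. It is a bounded stopping time. For $a\le t\le b$, let $p_t$ be the sum of the successful vectors $u$ in generations $a,\dots,t-1$, and let $d_t=x_t-x_a$. Put $p_t=p_b$ for $t>b$.

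Let $\bar t$ be the largest multiple of $B$ in $[a,t]$, or $a$ if there is none. Then $t-\bar t<B$. For $t<b$, the two direction vectors of this window are $Mp_{\bar t}/|p_{\bar t}|$ and $Md_{\bar t}/|d_{\bar t}|$. Since $|d_{\bar t}|\le D$, Lemma 1 gives

$$|\langle s_t,p_t\rangle|\le\frac{|p_{\bar t}|}M+|p_t-p_{\bar t}|,\qquad|\langle s_t,d_t\rangle|\le\frac DM+|x_t-x_{\bar t}|.\tag{13}$$

These inequalities also hold when $p_{\bar t}$ or $d_{\bar t}$ is zero.

Let $\Pi=\max_{a\le t\le a+W}E_a|p_t|^2$, which is finite. For $t<b$,

$$E_t|p_{t+1}|^2-|p_t|^2\le2\langle s_t,p_t\rangle+n.$$

Moreover, $E_a|p_t-p_{\bar t}|\le B\sqrt n\lesssim n$. Summing and using (13), we get

$$\Pi\le\frac{2W}M\sqrt\Pi+O(nW).$$

Since $W/M=\sqrt{nW}$, it follows that $\Pi\lesssim nW$.

*Step 4: The window inequality.* Since $E_t[p_{t+1}-p_t]=s_t$ for $t<b$,

$$E_a\sum_{t=a}^{b-1}\langle s_t,x^*-x_a\rangle=E_a\langle p_b,x^*-x_a\rangle\lesssim D\sqrt{nW}.$$

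Now $x^*-x_t=(x^*-x_a)-d_t$, and we bound $\langle s_t,d_t\rangle$ by (13). The terms $D/M$ sum to at most $D\sqrt{nW}$. For the other terms, use

$$\sum_{t=a}^{b-1}|x_t-x_{\bar t}|\le B\sum_{t=a}^{b-1}|x_{t+1}-x_t|,\qquad E_t|x_{t+1}-x_t|\le\sigma_t\sqrt{n+\Gamma}\le\sigma_t\sqrt{5n}.$$

Combining these bounds with Lemma 3 gives

$$E_a\sum_{\substack{a\le t<b\\ t\text{ regular}}}\frac{\Delta_t}{\sqrt{\tau\varphi_t}}\lesssim D\sqrt{nW}+B\sqrt n\,E_a\sum_{t=a}^{b-1}\sigma_t.\tag{14}$$

*Step 5: Summation over windows.* At most $|\mathcal I|/W+1$ windows start in $\mathcal I$. They are disjoint and cover all but fewer than $W$ generations of $\mathcal I$. Let $\mathcal R$ be the set of regular generations that they cover. By (12) and (14),

$$E\sum_{t\in\mathcal R}\frac{\Delta_t}{\sqrt{\varphi_t}}\lesssim D\sqrt{\frac{n\tau}W}\Big(S_i+W+B\sqrt W\ln\Lambda\Big).$$

Since $B\lesssim n^{1/4}\le W^{1/4}$, (10) gives $B\sqrt W\ln\Lambda\lesssim W^{3/4}\Lambda^{1/4}\le W+X$. Hölder's inequality and (11) now yield

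$$E|\mathcal R|\le\left(E\sum_{t\in\mathcal R}\frac{\Delta_t}{\sqrt{\varphi_t}}\right)^{2/3}\left(E\sum_{t\in\mathcal R}\frac{\varphi_t}{\Delta_t^2}\right)^{1/3}\lesssim X^{1/3}(S_i+W+X)^{2/3}.$$

Finally, $R_i\le W+E|\mathcal R|$, and Young's inequality gives the claim. ∎

## Appendix F: Proof of Theorem 1

Let $\theta=\min\{N_\varepsilon,t_{\max}\}$, so that $E[\theta]=\sum_iS_i$. For $t<\theta$, put $V_t=V(\sigma_t,G_t)$ and $V_t^+=V(\sigma_{t+1},G'_t)$. Both use the value $\tau_i$ of the phase that contains $t$. Lemma 4 gives

$$E\sum_{t<\theta}(V_t^+-V_t)\le-0.09\,E[\theta]+\sum_iR_i.$$

Next we compare $V_{t+1}$ with $V_t^+$ for $t+1<\theta$. The function $V$ is nondecreasing in $G$, and

$$|\nabla f(x)|^2\le G^2=|\nabla f(x)|^2+\sum_j\langle\nabla f(x),q_j\rangle^2\le4n|\nabla f(x)|^2.$$

There are three possible changes.

- Clearing direction vectors cannot increase $V$.
- An update in Line 2 increases $V$ by at most $\ln(4n)\le0.04B$. There are at most $\theta/B$ such updates at positive times before $\theta$.
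- Changes of phase increase $V$ by at most $2\ln(\tau_1/\tau_k)$ in total, because $\tau_i$ is nonincreasing.

Consequently,

$$0.05\,E[\theta]\le\sum_iR_i+V_0-E[V^+_{\theta-1}]+2\ln(\tau_1/\tau_k).\tag{15}$$

All direction vectors vanish at $t=0$, so $G_0=|\nabla f(x_0)|\le L_1D_1$. By convexity, $G'_t\ge|\nabla f(x_t)|\ge\varepsilon/D_1$ for $t<\theta$. The second form of (4) and $L_1\le\tau_1\le5nL_1$ then give

$$V_0-V^+_{\theta-1}\le\ln(L_1D_1^2/\varepsilon)+\ell_0+\ln(5nZ_0).$$

By (1), $L_k\ge\varepsilon/D_1^2$, so $\tau_1/\tau_k\le5nL_1D_1^2/\varepsilon$. By (10),

$$\ln\frac{L_1D_1^2}{\varepsilon}=\ln\Lambda_1+\sum_{i=2}^k\ln\frac{\varepsilon_{i-1}}{\varepsilon_i}\le\sum_{i=1}^k\Lambda_i.\tag{16}$$

Choose any $W_i\in\mathcal W$. Since $\Lambda_i\le X_i(W_i)$ and $\ln(5nZ_0)\lesssim W_1$, inequality (15) and Lemma 5 give

$$0.05\,E[\theta]\le0.025\,E[\theta]+O\Big(\ell_0+\sum_i\big(W_i+X_i(W_i)\big)\Big).$$

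Rearrange, minimize over each $W_i$, and let $t_{\max}\to\infty$. Monotone convergence completes the proof. ∎

## Appendix G: Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Apply Theorem 1 with the levels $2^{-i}\Delta_0$ for $i=0,\dots,k$. The last level is at most $\varepsilon$, and $\Lambda_i=2\kappa(2^{-(i-1)}\Delta_0)$. By (2), $X_i(W)\le5n^2\Lambda_i/W$.

The set $\mathcal W_{\rm all}$ contains a $W$ within a factor 2 of $\min\{n\sqrt{\Lambda_i},n^2\}$. For this $W$,

$$W+X_i(W)\lesssim n\sqrt{\Lambda_i}+\Lambda_i.$$

This proves (5). The second bound follows from $\kappa(\eta)\le LD^2/\eta$ by summing two geometric series. The third follows because strong convexity gives $D(\eta)^2\le8\eta/\mu$. ∎

*Proof of Theorem 3.* In both cases there are levels $\Delta_0=\varepsilon_0>\dots>\varepsilon_r=\varepsilon$ and numbers $\Theta\le n\Lambda$ such that

$$T_iD_i^2/\varepsilon_i\le\Theta,\qquad L_iD_i^2/\varepsilon_i\le\Lambda\qquad(1\le i\le r).$$

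In the first case, take $\Theta=TD^2/\varepsilon$ and $\Lambda=LD^2/\varepsilon$. In the second, take $\varepsilon_i=2^{-i}\Delta_0$, $\Theta=16T/\mu$ and $\Lambda=16\kappa$.

Suppose a stage starts at $x$ with $\varepsilon<\Delta(x)\le\Delta_0$. For every such point,

$$\frac{\varepsilon}{LD}\le\frac{|\nabla f(x)|}{L(\Delta(x))}\le D.$$

So the analogue of $\ell_0$ at $x$ is at most $\ell_0+\ln(LD^2/\varepsilon)$, which is at most $\ell_0+r\Lambda$ by (16).

Apply Theorem 1 from $x$, using $\Delta(x)$ and the levels below it. With a single window length $W$ we have $\Gamma=2W/n$. If the stage were not truncated, its expected hitting time would therefore be at most

$$c_1r\left(W+\frac{n\Theta}W+\Lambda+\frac{\ell_0}r\right)\tag{17}$$

for an absolute constant $c_1$. Set $c_0=16c_1$ and

$$U=n+\sqrt{n\Theta}+\Lambda+\ell_0/r.$$

Consider a stage with $n2^j\ge U$. If $W=n2^j$, then $n\Theta/W\le\sqrt{n\Theta}$. If $W=W_{\max}$, then $n\Theta/W\le2\Lambda$. In either case (17) is at most $4c_1rn2^j$, which is a quarter of the stage length. By Markov's inequality, the stage reaches the target with conditional probability at least $3/4$.

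The first such stage has $n2^j<2U$. From there on, the stage lengths double while the probability of needing another stage falls by a factor of at least 4. Hence $E[N_\varepsilon]\lesssim rU$. In the strongly convex case $T\ge n\mu$, so the term $n$ is absorbed by $\sqrt{nT/\mu}$. ∎

## Appendix H: Proof of Theorem 4

Put $U=\sqrt{nTD^2/\varepsilon}$. The assumed range of $\varepsilon$ implies

$$n\le U,\qquad LD^2/\varepsilon\le U,\qquad U\le nT/L\le n^2.$$

*Upper bound.* We may assume $\Delta_0>\varepsilon$. As in Appendix G, $|\nabla f(0)|/L(\Delta_0)$ lies between $\varepsilon/(LD)$ and $D$. So $\sigma_0=D$ gives $\ell_0\le\ln(LD^2/\varepsilon)\le U$. Theorem 3 yields $E[N_\varepsilon]\lesssim U$, and Markov's inequality gives the claim.

*Lower bound.* We use [14, Theorem 2.1], which states the following. Let $0<\varepsilon\le L'R^2/32$. Suppose that a randomized algorithm with exact function values reaches error $\varepsilon$, with probability at least $2/3$, on every positive definite quadratic whose Hessian has norm at most $L'$ and whose minimizer has norm at most $R$. Then its query budget is at least

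$$\frac n{4096}\min\Big\{n,\sqrt{L'R^2/\varepsilon}\Big\}.$$

Take $L'=T/(2n)$ and $R=D/6$. Then $\varepsilon\le L'R^2/32$ by assumption. Define $\chi$ on $[0,\infty)$ by

$$\chi(0)=\chi'(0)=0,\qquad\chi''(y)=\min\{\max\{y-1,0\},1\}.$$

For a quadratic $f$ as above, set

$$\hat f(x)=f(x)+L'R^2\chi(|x|/R).$$

The added term is convex and $C^2$. It vanishes for $|x|\le R$, and its Hessian has norm at most $L'$. Hence $\|\nabla^2\hat f\|\le T/n\le L$ and $\operatorname{tr}\nabla^2\hat f\le T$.

We also have $\min\hat f=\min f$ and $\hat f(0)-\min\hat f\le L'R^2/2$. Since $\chi(3)>1/2$, the initial level set of $\hat f$ lies in the ball of radius $3R$. Thus $\hat f\in\mathcal F(L,T,D)$.

Two values of $f$ determine one comparison of $\hat f$. Since $f\le\hat f$, a point with error at most $\varepsilon$ for $\hat f$ has error at most $\varepsilon$ for $f$. So every successful comparison algorithm needs at least

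$$\frac n{8192}\min\left\{n,\sqrt{\frac{TD^2}{72\,n\varepsilon}}\right\}\gtrsim\min\{n^2,U\}=U$$

comparisons. ∎
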